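# Robust Assignments with a Fixed Number of Vulnerable Nodes

Claude

*Autonomous unpublished manuscript*

**Abstract.** A node-robust assignment is a set of machines that can process all jobs, one job per machine, after any failure from a given list of scenarios. Adjiashvili, Bindewald and Michaels showed that a smallest such set can be found in polynomial time if only two machines are vulnerable and they fail one at a time.

We prove that, for unit costs, the problem has a deterministic polynomial-time algorithm for every fixed number $k$ of vulnerable machines and every list of scenarios. The degree of the polynomial depends on $k$. With scenarios of at most two machines, the problem already contains the undirected disjoint paths problem for a fixed number of pairs.

The algorithm rests on a structure theorem for transversal matroids. If a set must form a basis with each of boundedly many prescribed small sets, then the elements it cannot avoid are never highly connected to one another. As a consequence, transversal matroids can be tested in polynomial time for any fixed uniform minor.

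**Keywords.** assignment problems ◆ bulk-robustness ◆ transversal matroids ◆ disjoint paths

## 1 Introduction

In bulk-robust optimization [3] one buys resources before learning which set of them, from a known list, will fail. Adjiashvili, Bindewald and Michaels [1] studied this model for assignments in which the failing resources are machines. We consider the unit-cost version with arbitrary scenarios.

**Problem (card-V-RAP).**
- *Input:* A bipartite graph $G$ with jobs $U$ and machines $W$, and scenarios $F_1,\dots,F_m\subseteq W$.
- *Output:* A smallest set $X\subseteq W$ such that $G[U\cup X]-F_i$ has a $U$-perfect matching for every $i$.

A machine is *vulnerable* if it occurs in some scenario. Feasibility is easy to test, so we assume it.

For singleton scenarios, the problem has no PTAS unless P = NP, but it is polynomially solvable with two vulnerable machines [1]. In contrast, two vulnerable *edges* make the edge version NP-hard [2]. This leaves the question whether two is special, or whether failures confined to boundedly many machines are always tractable. We answer it for unit costs.

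**Theorem 1.** *For every fixed $k$, card-V-RAP with at most $k$ vulnerable machines and arbitrary scenarios has a deterministic polynomial-time algorithm.*

| Unit-cost problem | Scenarios | Complexity |
|---|---|---|
| unboundedly many vulnerable machines | singletons | no PTAS unless P = NP [1] |
| two vulnerable edges | singletons | NP-hard [2] |
| two vulnerable machines | singletons | polynomial [1] |
| $4k$ vulnerable machines | size at most two | contains $k$ disjoint paths (Prop. 5) |
| any fixed number of vulnerable machines | arbitrary | **polynomial** (Thm. 1) |

The exponent of the running time depends on $k$. We do not prove fixed-parameter tractability, and we do not treat general costs.

Call the machine set of a $U$-perfect matching a *basis*. The core of Theorem 1 is the following problem.

**Problem (Common Extension of order $t$).**
- *Input:* A graph $G$ that has a basis, a set $T\subseteq W$ of at most $t$ *terminals*, and sets $T_1,\dots,T_m\subseteq T$ with $1\le m\le t$.
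- *Output:* If one exists, a set $X\subseteq W\setminus T$ such that every $X\cup T_i$ is a basis.

**Theorem 2.** *For every fixed $t$, Common Extension of order $t$ has a deterministic polynomial-time algorithm.*

**Corollary 3.** *For fixed $a\le b$, one can decide in polynomial time whether a transversal matroid, given by a bipartite graph, has a $U_{a,b}$-minor.*

A machine is *indispensable* if it belongs to every solution. Let $\lambda$ be the connectivity function of the transversal matroid of $G$. Our main structural result says that indispensable machines cannot be well linked.

**Theorem 4.** *For every $t$ there is $\theta$ with the following property. Let $I$ be a set of $\theta$ indispensable machines in a solvable Common Extension instance of order $t$. Then some $C\subseteq W$ satisfies*
$$\min\{|I\cap C|,\ |I\setminus C|\}\ \ge\ 3\lambda(C)+t+2 .$$

A solution is essentially a bounded system of disjoint paths together with a matching of all other jobs. Graph minor theory can reroute the paths, but rerouting may leave many jobs without a machine. The main work is to arrange that these jobs lie on paths that are well supplied with spare machines, and to show that any number of such defects can be repaired.

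Section 2 reviews related work and the results we quote. Section 3 relates the problem to disjoint paths. Section 4 proves the repair theorem, Section 5 proves Theorem 4, and Section 6 gives the algorithm.

*Notation.* We assume $t\ge2$. The bases of $G$ form the transversal matroid $\mathcal N=\mathcal N(G)$. Let $\rho(Y)$ be the largest number of machines of $Y$ missed by a single basis. This is the rank function of the dual matroid, and
$$\lambda(C)=\rho(C)+\rho(W\setminus C)-\rho(W).$$
The function $\lambda$ is submodular and does not increase under taking minors [12]. A machine is *private* to a job if that job is its only neighbor. Disjoint paths are vertex-disjoint. A *linkage* is a family of disjoint paths, and two linkages are *equivalent* if they join the same pairs.

## 2 Related work

Bulk-robust matroid bases have a logarithmic approximation algorithm [3]. Bentert et al. [4] and Kundu, Nandi and Saurabh [9] give exact algorithms for fault-tolerant and bulk-robust bases, with the rank as a parameter. In our setting the rank is the number of jobs and is unbounded. Fomin et al. [5] find circuits through boundedly many prescribed elements in regular matroids. Giannopoulou and Wiederrecht [6] study two disjoint paths whose complement in a bipartite graph has a perfect matching.

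Our algorithm stores one best partial solution for each region and boundary, and uses uniqueness of the optimum to show that nothing is lost. We take this principle from the algorithm of Zhao and Xiao for min-sum disjoint paths [17]. Their regions are defined by distances, whereas ours come from Theorem 4.

Several other steps have classical models. Lemma 9 follows the pattern of Mader's density arguments, and Lemma 10 is a matroid analogue of rerouting through a clique minor [14]. The cells of Section 5 are trees of the kind appearing in Lovász's theorem on positive surplus [10]. Contracting pieces in order to thin out a path system is reminiscent of Korhonen [8].

We use the grid theorem [13] and the following three results.

**Theorem A** (unique linkage theorem [15], in the form of [7, Thm. 5.11]). *For every $\kappa$ there is $w_0$ such that, in a graph of treewidth at least $w_0$, every linkage of at most $\kappa$ paths has an equivalent linkage that misses a vertex.*

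**Theorem B** (rooted grid theorem [11, 1.2]). *For every $g$ there is $g'$ with the following property. Let $\mathcal T$ be a tangle of order at least $g'$. Let $Z$ be a set of $g$ vertices such that no $(A,B)\in\mathcal T$ of order less than $g$ has $Z\subseteq V(A)$. Then there is a $g\times g$ grid minor in which every branch set along one side contains a vertex of $Z$.*

**Theorem C** (Tutte's linking theorem [16]). *Let $A,B$ be disjoint sets in a matroid. There is a set $K$, disjoint from both, such that after contracting $K$ the value $\operatorname{rk}A+\operatorname{rk}B-\operatorname{rk}(A\cup B)$ equals the original minimum of $\lambda(C)$ over all $C\supseteq A$ disjoint from $B$.*

## 3 Disjoint paths and common extensions

### 3.1 Reductions

We first show that Theorem 1 contains the polynomial-time solvability of disjoint paths for a fixed number of pairs [14].

**Proposition 5.** *The undirected $k$ disjoint paths problem reduces to card-V-RAP with $4k$ vulnerable machines and scenarios of size at most two.*

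*Proof.* Let $\Gamma$ be the input graph, with $2k$ distinct end vertices. Its vertices become jobs. Add a machine for each edge, adjacent to both its ends, and a private machine for each vertex.

For each end vertex $x$, add a job $d_x$, a machine $f_x$ adjacent to $x$ and $d_x$, and a machine $g_x$ private to $d_x$. The scenarios are all $\{f_x\}$, all $\{g_x\}$, and all $\{f_x,f_y\}$ where $x,y$ are not partners.

Every robust solution contains all $4k$ vulnerable machines. View its other machines as edges and loops on $V(\Gamma)$. A component with fewer machines than jobs is a tree. By robustness it contains at least two end vertices, and if it contains exactly two, they are partners.

Hence the solution has at least $|V(\Gamma)|+3k$ machines, and equality yields the required paths. Conversely, the paths together with the private machines of all other vertices give a solution of this size. ∎

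*Proof of Theorem 1 from Theorem 2.* We may assume $1\le m\le2^k$. Any basis can be repaired in each scenario with at most $k$ additional machines. So an optimum $X^*$ has at most $|U|+mk$ machines.

Choose bases $B_i\subseteq X^*\setminus F_i$. Let $T$ consist of the vulnerable machines and $X^*\setminus\bigcap_iB_i$, and put $T_i=B_i\cap T$. Then $|T|\le k+m^2k$, and the resulting Common Extension instance is solvable.

Now try all sets $T$ of at most this size that contain the vulnerable machines, and all $T_i\subseteq T\setminus F_i$. Any solution $X$ gives the robust set $X\cup\bigcup_iT_i$, of size $|U|-|T_1|+|\bigcup_iT_i|$. For the choice above, this size is at most $|X^*|$. ∎

*Proof of Corollary 3.* Keeping only the jobs of one maximum matching does not change the matroid [12]. There is a $U_{a,b}$-minor on a $b$-set $T$ if and only if some $X\subseteq W\setminus T$ forms a basis with every $a$-subset of $T$. Try all $T$. ∎

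### 3.2 The alternating digraph

Let $M$ be a $U$-perfect matching, and let $u(w)$ be the job of a covered machine $w$. The digraph $D_M$ has vertex set $W$ and an arc $vw$ whenever $v\ne w$ and $v$ is adjacent to $u(w)$.

The uncovered machines are the *sources*, and a *line* is a directed path starting at a source. *Flipping* a line gives each machine the job of its successor and uncovers the last machine. Thus $\rho(Y)$ is the largest number of disjoint lines ending in $Y$. By Menger's theorem, it is also the least size of a set meeting all lines that end in $Y$.

The next definitions apply to any digraph $D$ with a set $S$ of *supply vertices*. For $D_M$ these are the sources.

- A vertex is *live* in $D-Z$ if it is reachable there from $S\setminus Z$.
- The *live components* are the weak components induced by the live vertices.
- Sets $A,B$ are *$g$-joined* if, whenever $|Z|<g$, some live component of $D-Z$ meets both.

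Form an auxiliary digraph with two copies $v^+,v^-$ of each vertex. It has arcs $v^+w^+$ and $w^-v^-$ for each arc $vw$, an arc $v^+v^-$ for each vertex $v$, and an arc $s^-s^+$ for each $s\in S$. A *zigzag* from $A$ to $B$ is a path from $A^-$ to $B^+$.

A live component of $D-Z$ meets both $A$ and $B$ exactly when some zigzag avoids both copies of $Z$. Hence $g$-joined sets have $g$ disjoint zigzags. Conversely, $2g$ disjoint zigzags make $A,B$ $g$-joined in the subdigraph formed by their arcs.

Each vertex of $D$ lies on at most two disjoint zigzags. Their *forward* arcs, those used in the plus copy, form disjoint paths of $D$ starting in $S$. So do their *backward* arcs.

**Lemma 6.**
1. *If $C$ is a union of live components of $D_M-Z$, then $\lambda(C)\le2|Z|$.*
2. *For every $C$ there is $Z$ with $|Z|\le\lambda(C)$ such that each live component of $D_M-Z$ lies in $C$ or in $W\setminus C$.*

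*Proof.* Let $\nu(C)$ be the largest number of disjoint lines that start outside $C$ and end in $C$. Sources have no entering arcs, so $\rho(C)=|S\cap C|+\nu(C)$. Therefore $\lambda(C)=\nu(C)+\nu(W\setminus C)$.

In part 1, all lines counted here meet $Z$. For part 2, let $Z$ be the union of Menger cuts for the two families of lines. Then every line in $D_M-Z$ stays on the side of its source. ∎

### 3.3 Solutions as linkages

**Lemma 7.** *For every $t$ there is $\kappa$ with the following property. Every solvable instance of order $t$ has a solution $X$, perfect matchings $M_i$ of $U\cup X\cup T_i$, a set $T'\supseteq T$ of at most $\kappa$ machines, and at most $\kappa$ disjoint paths $P_j$ in $D_{M_1}-T'$, running from $a_j$ to $b_j$, such that:*

1. *Each machine outside $T'\cup\bigcup_jP_j$ has the same partner, or none, in all $M_i$.*
2. *Let $G^-$ be $G$ without $T'$ and the $M_1$-partners of $T'$. Suppose $G^-$ has disjoint paths $Q_j$ from $u(a_j)$ to $b_j$, and a matching, disjoint from these paths, that covers all its other jobs. Then there is a solution whose machines outside $T'$ are those of the paths and the matching.*

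*Proof.* Fix a solution $X$. Let $H$ be an edge-minimal subgraph containing suitable matchings $M_1,\dots,M_m$. Each edge of $H$ is *essential* for some $i$, meaning that it lies in every perfect matching of $H[U\cup X\cup T_i]$. Edges at the same node are essential for different indices.

We first bound the number of nodes of degree at least three.

Let $A$ be the job-by-machine matrix of $H$ with algebraically independent nonzero entries. Let $B_i$ be the inverse of its submatrix on $X\cup T_i$, padded with zero rows. The columns of $B_i-B_j$ lie in the kernel of $A$ restricted to $X\cup T$. So $B_i-B_j$ has rank at most $t$.

Let $D_i$ be the alternating digraph of $M_i$ in $H$. By Cramer's rule, $B_i[w,u]\ne0$ exactly when $w$ is reachable in $D_i$ from the $M_i$-partner of $u$.

Consider nodes $x_1,\dots,x_n$ on the same side, each incident with edges essential for the same three indices. Write $w_a^iu_a^i$ for the edge at $x_a$ that is essential for $i$. The machine $w_a^i$ lies on no cycle of $D_i$. So there is a linear order $<_i$ on the subscripts that extends reachability among these machines. For two of the three indices, $i\ne j$, we have:

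- $B_i[w_a^i,u_b^i]$ is nonzero for $a=b$, and otherwise only if $b<_ia$.
- $B_j[w_a^i,u_b^i]$ is nonzero only if $b<_ja$.

For the second statement, extend the path given by Cramer's rule by one arc. Add it at the beginning if the $x_a$ are machines, and at the end if they are jobs. This gives a nonempty walk from $w_b^j$ to $w_a^j$.

If $n>t^3$, two applications of the Erdős–Szekeres theorem give $t+1$ subscripts on which two of the three orders agree. Then some $B_i-B_j$ has a nonsingular triangular submatrix of size $t+1$, which is impossible. So at most $2t^6$ nodes have degree at least three.

Let $T'$ consist of $T$ and all machines $w$ such that $w$ or $u(w)$ has degree at least three in $H$. For a covered $w\notin T'$, the nodes $w$ and $u(w)$ both have degree one or both have degree two.

View the edges of $H$ outside $M_1$ as arcs. Outside $T'$ they form disjoint paths $P_j$, since a cycle component would contradict minimality. Each $P_j$ is entered from $T'$, so there are at most $t|T'|$ of them. Part 1 follows.

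For part 2, keep the edges of $M_i$ at the deleted nodes. They meet $G^-$ only in the nodes $u(a_j)$ and $b_j$. The path $P_j$ and its jobs have an even number of nodes, so the kept edges cover both of these ends or neither. Accordingly, match the interior of $Q_j$ or all of $Q_j$. Then add the given matching. ∎

The proof of part 2 also works in any modification of $G$ that preserves the edges of $H$ at the deleted nodes.

## 4 Repairing well-supplied paths

A *stem* is a directed path $\sigma=v_1\dots v_\ell$ of covered nonterminal machines in $D_M$. To *shrink* it, identify the jobs $u(v_1),\dots,u(v_\ell)$, delete $v_1,\dots,v_{\ell-1}$, and add a machine $p_\sigma$ private to the merged job.

The matching $M$ carries over. In the digraph, all arcs into the stem now enter $v_\ell$, and $p_\sigma$ is a new source.

The deleted machines can be matched to any $\ell-1$ jobs of the stem. So a solution that does not use $p_\sigma$ can be *unshrunk*. The main result of this section covers solutions that do use the new machines.

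**Theorem 8.** *For every $t$ there is $N$ with the following property. In an instance of order $t$, shrink any number of disjoint stems of $D_M$, each with $\rho(\sigma)\ge N$. If the resulting instance is solvable, then so is the original one.*

If the stems have enough supply between them, we repair them one at a time. If they compete for supply, they create a uniform minor, and this allows us to add a machine for free. We begin with the second case.

**Lemma 9.** *Let $d=24n^2$. Let $\mathcal P$ be a nonempty family of disjoint paths in $D_M$, each with $\rho(P)=n\ge1$. If $|\mathcal P|\ge d\,\rho(\bigcup\mathcal P)$, then $\mathcal N$ has a $U_{n,2n}$-minor whose elements are last vertices of paths in $\mathcal P$.*

*Proof.* Take a counterexample that minimizes $|W|$ and then $|\mathcal P|$. Put $s=\rho(\bigcup\mathcal P)$. By minimality $|\mathcal P|=ds$, and every subfamily $\mathcal Q$ has $\rho(\bigcup\mathcal Q)\ge|\mathcal Q|/d$. Let $\operatorname{cl}$ denote closure with respect to $\rho$.

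Suppose $2n$ paths have the same closure. Any $n$ of their last vertices are $\rho$-independent. Indeed, a smaller Menger cut would miss one of these $n$ paths and hence meet all lines ending in that path. So the $2n$ last vertices form a $U_{n,2n}$-restriction of the dual matroid, and therefore a $U_{n,2n}$-minor of $\mathcal N$.

Thus fewer than $2n$ paths share a closure. In particular, $s>n$.

For $P\in\mathcal P$, take $n$ vertices meeting all lines that end in $\operatorname{cl}(P)$. A path whose last vertex is in $\operatorname{cl}(P)$ either meets these vertices or has the same closure as $P$. So $\operatorname{cl}(P)$ contains fewer than $3n$ last vertices.

Call a path *popular* if its last vertex lies in $\operatorname{cl}(P)$ for more than $12n^2$ paths $P$. At most $ds/(4n)$ paths are popular. The others form at least half of $\mathcal P$, so there are at least $s/2$ disjoint lines ending in them. Stop each line at its first unpopular path.

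Each popular path meets at most $n$ of these lines. Hence some line meets at most $d/2$ popular paths. Extend this line along its unpopular path to the last vertex $v$, flip it, and delete $v$.

Discard the paths met by the line and those whose closure contains $v$. This removes at most $d/2+12n^2=d$ paths. The remaining ones are still directed paths. In $G-v$ the dual rank is $\rho(Y\cup\{v\})-1$. So each remaining path has rank $n$, and their union has rank at most $s-1$. This is a smaller counterexample. ∎

**Lemma 10.** *Let $n=t^{2t+2}$. Suppose an instance of order $t$ is unsolvable and $\mathcal N$ has a $U_{n,2n}$-minor. Then this minor has an element $v$ such that adding a private machine to any one neighbor of $v$ leaves the instance unsolvable.*

*Proof.* Represent $\mathcal N$ by generic vectors in $\mathbb R^U$, and write $\langle Y\rangle$ for the span of $Y$. Contracting further elements of the minor gives sets $K_0,R$ with $(\mathcal N/K_0)|R\cong U_{t+1,n+t+1}$. For $K\subseteq K_0$, monotonicity of connectivity gives
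$$\lambda_{\mathcal N/K}(C)\le t\quad\Longrightarrow\quad |C\cap R|\le t\ \text{ or }\ |R\setminus C|\le t.\tag{1}$$

Among the sets $C\supseteq T$ with $|C\cap R|\le t$, choose $C_1$ with minimum connectivity $\ell\le t$ and, subject to this, maximal. Put $C_2=W\setminus C_1$.

The restriction $\mathcal N|C_2$ has no coloop. Moving a coloop to $C_1$ would not increase $\lambda$, and by (1) this would contradict maximality.

Choose $v\in R\cap C_2$. It lies in a circuit inside $C_2$. A transversal circuit has exactly as many neighbors as its rank, so it spans their coordinate subspace. Hence a machine $p$ private to a neighbor of $v$ lies in $\langle C_2\rangle$.

Suppose $X$ is a solution after adding $p$. The sets $Y_i=(X\cap C_1)\cup T_i$ are independent, have equal size, and satisfy $\langle Y_i\rangle+\langle C_2\rangle=\mathbb R^U$. We extend them to bases by a common subset of $C_2$, which gives a contradiction.

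*Step 1: a large set of small rank.* Given $K\subseteq K_0\cap C_2$, call $C$ *admissible* if $C_1\subseteq C\subseteq W\setminus K$ and $|C\cap R|\le t$. Choose $K$ maximal such that every admissible set has connectivity at least $\ell$ in $\mathcal N/K$.

The set $C_1$ attains equality. By submodularity and (1), there is a unique largest admissible set $C^*$ attaining equality.

Let $w\in(K_0\cap C_2)\setminus K$. By maximality of $K$, contracting $w$ creates an admissible set $C$ of connectivity less than $\ell$. Then $\lambda_{\mathcal N/K}(C\cup\{w\})\le\ell$, so $w\in C^*$. Thus $K_0\setminus K\subseteq C^*$. It follows that $R\setminus C^*$ has rank at most $(t+1)+\ell\le2t+1$ in $\mathcal N/K$.

Choose $R'\subseteq R\setminus C^*$ of minimum rank $s$ in $\mathcal N/K$, subject to $|R'|>t^{s+1}$. This is possible because $|R\setminus C^*|>t^{2t+2}$. A subspace that contains $K$ but not all of $R'$ contains at most $t^s$ members of $R'$. Therefore
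$$\text{no }t\text{ such subspaces cover }R'.\tag{2}$$

*Step 2: linking.* Since $|R'|>t$, statement (1) shows that every $C\supseteq C_1$ disjoint from $R'$ has connectivity at least $\ell$ in $\mathcal N/K$. Apply Theorem C to $C_1$ and $R'$ in $\mathcal N/K$. Let $K'\subseteq C_2$ be the union of $K$ and the resulting set, and put $V=\langle K'\cup R'\rangle$. Then
$$\dim(\langle C_1\rangle\cap\langle K'\rangle)+\ell=\dim(\langle C_1\rangle\cap V)\le\dim(\langle C_1\rangle\cap\langle C_2\rangle)=\ell .$$
So $\langle C_1\rangle\cap\langle K'\rangle=0$, and $V$ contains $\langle C_1\rangle\cap\langle C_2\rangle$. Consequently $\langle Y_i\rangle\cap V=\langle Y_i\rangle\cap\langle C_2\rangle$. The spaces $\langle Y_i\rangle+V$ therefore have equal dimension.

*Step 3: extension.* Add a basis of $\langle K'\rangle$, chosen from $K'$, to every $Y_i$. While the resulting sets do not span the spaces $\langle Y_i\rangle+V$, statement (2) gives a member of $R'$ outside all their spans. Add it to all of them. Finally add members of $C_2$ that form a basis of $\langle C_2\rangle/V$. Every resulting set is a basis. ∎

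*Proof of Theorem 8.* Take $n$ from Lemma 10 and $d$ from Lemma 9. Put $N_1=t^2+t+2$ and $N=ndN_1$.

Suppose the original instance is unsolvable. Give an additional private machine to each job of a maximal set for which the instance stays unsolvable. Call the result $G^+$. Let $\mathcal S$ consist of the given stems none of whose jobs received such a machine.

**Claim 1.** In $G^+$, every $\mathcal J\subseteq\mathcal S$ satisfies $\rho(\bigcup\mathcal J)\ge N_1|\mathcal J|$.

Otherwise, cut $dN_1$ disjoint subpaths of rank $n$ from each stem of $\mathcal J$. This is possible by subadditivity of $\rho$. Lemmas 9 and 10 then give a job on one of these stems that can receive a private machine without making the instance solvable. This contradicts maximality and proves the claim.

Let $G_{\mathcal J}$ be $G^+$ with the stems of $\mathcal J$ shrunk. The instance $G_{\mathcal S}$ is solvable: for each stem outside $\mathcal S$, one of the added machines can take the place of $p_\sigma$.

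Choose a minimal $\mathcal J\subseteq\mathcal S$ such that $G_{\mathcal J}$ has a solution $X$, with matchings $M_i$. Then $\mathcal J\ne\emptyset$, and $p_\sigma\in X$ for every $\sigma\in\mathcal J$.

**Claim 2.** For some $\sigma\in\mathcal J$, the digraph $D_{M_1}$ of $G_{\mathcal J}$ has $N_1-1$ disjoint lines that avoid $p_\sigma$ and end at neighbors of its merged job $u^*$.

Undo the shrinking, but keep each $p_\sigma$, matched to the first job of its stem. Match the previously deleted machines to the remaining jobs of their stems.

By Claim 1, these machines have dual rank at least $(N_1-1)|\mathcal J|$, since only one machine per stem is omitted. Take this many disjoint lines ending in them. Stop each line just before its first machine that is matched to a job of a stem in $\mathcal J$. Some stem is reached by $N_1-1$ lines, which proves the claim.

At least $t^2+1$ of these lines start at nonterminals. Their starts lie outside $X$ and are therefore sources for every $M_i$. Let $Y_i$ be the set of those starts from which $p_\sigma$ is not reachable in $D_{M_i}$. Let $R_i$ be the set of machines reachable there from $Y_i$.

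The set $R_i$ has at most $|R_i|-|Y_i|$ neighbors, and $u^*$ is not among them. On the other hand, flip in $M_1$ the lines of Claim 2 that start in $Y_i$. This covers all of $X\cup Y_i$ except some neighbors of $u^*$. In particular it covers $R_i\setminus T$. Hence $|R_i|-t\le|R_i|-|Y_i|$, that is, $|Y_i|\le t$.

So some start $y$ lies in no $Y_i$. Replacing $p_\sigma$ by $y$ gives another solution, in which $\sigma$ can be unshrunk. This contradicts the minimality of $\mathcal J$. ∎

## 5 Indispensable machines

In this section we prove Theorem 4. We first prove its analogue for linkages in undirected graphs. We then construct an undirected graph in which every rerouting can be repaired by Theorem 8.

### 5.1 The undirected case

**Lemma 11.** *For every $\kappa$ there is $r\ge3$ with the following property. Let $\Gamma$ be a graph with a linkage of at most $\kappa$ paths. Let $J_1,\dots,J_r$ be disjoint connected sets, no two of which can be separated by fewer than $r$ vertices, and let $z_i\in J_i$. Then some equivalent linkage misses some $z_i$.*

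*Proof.* Suppose that all the *roots* $z_i$ lie on every equivalent linkage.

**Claim 1.** There is $w=w(\kappa)$ such that, for every forest $\Phi\subseteq\Gamma$, some equivalent linkage $\mathcal P$ satisfies $\operatorname{tw}(\mathcal P\cup\Phi)<w$.

Choose $\mathcal P$ with the fewest edges outside $\Phi$, and work in $\mathcal P\cup\Phi$. Every edge outside $\Phi$ lies on every equivalent linkage. So each cycle contains a vertex that lies on every equivalent linkage.

If the treewidth is large, take a large grid minor and merge its branch sets in $2\times2$ groups. Each new branch set contains a cycle, and hence such a vertex.

As long as some equivalent linkage misses a vertex $v$, contract $v$ into a neighbor in its branch set, or delete $v$ if it is in no branch set. This preserves the grid minor and the existence of a linkage. Each branch set still contains a vertex that lies on every equivalent linkage. At the end all equivalent linkages are spanning, contrary to Theorem A. This proves the claim.

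For a separation of order $s<r/3$, all sets $J_i$ that avoid the separator lie on the same side. The other side contains at most $s$ roots. These orientations form a tangle of order $\lfloor r/3\rfloor$, and Theorem B applies to any set of roots of the required size.

Put $L=2w(4w+3)$. For large $r$ we obtain as many disjoint $L\times L$ grid models as we wish, each with $L$ roots along one side. Call the subgraphs they induce *windows*. Within a window, two sets of $s$ of these roots cannot be separated by fewer than $s$ vertices.

Let $\Phi$ consist of spanning trees of the windows, and take $\mathcal P$ from Claim 1. Fix a rooted binary tree decomposition of $\mathcal P\cup\Phi$ with bags of size at most $w$. Let $V_x$ be the set of vertices that occur below node $x$ but not in its bag. At most $2w$ edges of $\mathcal P$ leave $V_x$.

Let $f(x)$ count the windows contained in $V_x$. At the root, $f$ counts all but at most $w$ windows, and at a leaf it is zero. Every inner node $x$ has a child $y$ with $f(y)\ge f(x)/2-w$. We can therefore select a long descending chain of nodes along which $f$ drops by more than $w$ at each step.

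The differences of consecutive sets $V_x$ in this chain are *layers*, and each contains a whole window. Add an innermost and an outermost layer for the remaining vertices. Subdivide edges of $\mathcal P$ that skip layers, so that paths move one layer at a time. Restrict attention to a long run of layers containing no end of $\mathcal P$.

A *crossing* of an interval of layers is a subpath of $\mathcal P$ with its interior in the interval and one end on each side. An interval has at most $2w$ crossings, and enlarging it cannot increase their number.

Put $n=3\,(2w)!$. Split the run into $n$ equal parts. If a part has more crossings than the whole, pass to that part and repeat. After at most $2w$ such steps, the whole and all $n$ parts have the same number $b$ of crossings. Regard the parts as layers $1,\dots,n$, and call the $b$ crossings of the whole *strands*.

Each strand crosses each layer exactly once, and there are no other crossings. Every vertex of $\mathcal P$ in layers $2,\dots,n-1$ lies on a strand. To see this, follow its path until it leaves the interval: on the way it crosses layer $1$ or layer $n$.

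For $a=2,5,\dots,n-1$, take on each strand the subpath from the first interior vertex of its crossing of layer $a-1$ to the last interior vertex of its crossing of layer $a+1$. Let $\Gamma_a$ be the union of these $b$ subpaths and a window in layer $a$. It lies in layers $a-1,a,a+1$, and its only vertices on $\mathcal P$ are those of the $b$ subpaths.

**Claim 2.** For some root $z$, the graph $\Gamma_a-z$ has $b$ disjoint paths from the first vertices of these subpaths to their last vertices.

Some subpath contains at least $2b+3$ roots of the window. Choose $z$ with at least $b+1$ of them on either side. If the claim fails, there is a separator of size $b$ containing $z$, with exactly one vertex on each subpath. It separates the roots before $z$ from the roots after $z$. This is impossible in the window, and the claim follows.

The paths of Claim 2 define a permutation of the strands for each $a$. There are at least $b!$ such permutations, so some nonempty consecutive product of them is the identity. Making the corresponding replacements gives an equivalent linkage that misses a root. ∎

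### 5.2 Cells

Fix a solvable instance of order $t$ and the objects of Lemma 7. Let $N$ be the constant of Theorem 8 for order $t+1$.

We will shrink stems repeatedly, carrying $M=M_1$ along. We maintain disjoint *cells* in $D_M-T'$. Each cell is spanned by an out-tree rooted at a source or at some $a_j$. Initially the cells are the singletons consisting of these roots.

Let $\bar D$ be $D_M-T'$ with the cells contracted, and let the cells be its supply vertices. A *hanging family* consists of disjoint directed paths outside the cells. Each path has a designated *parent* cell that sends an arc to its first vertex.

**Lemma 12.** *For all $c,p\ge1$ there is $g$ with the following property. Let $\mathcal L$ be a hanging family in which each cell is the parent of at most $c$ paths. Let at most $c$ machines be protected. For at most $c$ indices $j$, let machine sets $A_j,B_j$ be $g$-joined in a spanning subdigraph $D_j$ of $\bar D$.*

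*Then one can shrink disjoint stems on $\mathcal L$, each with $\rho\ge N$ and without protected machines, so that:*

1. *The remaining vertices of each path split into intervals. The first, possibly empty, joins the parent cell. Each other interval begins with a shrunk stem $\sigma$ and forms a new cell with root $p_\sigma$.*
2. *The surviving parts of $A_j$ and $B_j$ are $p$-joined in the image of $D_j\cup\mathcal L$.*

*Proof.* Let $\bar\rho(Y)$ be the largest number of disjoint paths in $\bar D$ from cells to $Y$. Put $N'=N+\kappa$.

Cut each path of $\mathcal L$ greedily into *segments* with $\bar\rho=N'$ and a remainder with $\bar\rho<N'$. Every segment has $\rho\ge N$. Indeed, we may assume that the $N'$ paths contain no cell other than their first vertex. All but at most $\kappa$ of them then lift to disjoint lines.

Group the segments into consecutive *blocks* of $3c+1$. The last block of a path, which holds the remainder, may be incomplete. Every block has $\bar\rho\le(3c+1)N'$. Obtain $D_j^\circ$ from $D_j$ by contracting each block and making it a supply vertex.

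Put $p'=2(c+1)p$ and $g=(3c+1)N'p'$. We claim that $A_j,B_j$ are $p'$-joined in $D_j^\circ$. Given fewer than $p'$ vertices, replace each block among them by a Menger cut separating it from the cells. The result has fewer than $g$ vertices. A live component that survives its deletion avoids those blocks, so it maps into a live component after contraction. This proves the claim.

For each $j$, choose $p'$ disjoint zigzags in $D_j^\circ$. Choose a representative in $D_j$ for each of their arcs, and a representative machine of $A_j$ or $B_j$ for each of their ends. Mark the tails of the representative arcs, the representative ends, and the protected machines.

For each $j$, each of the two copies of a block contributes at most one mark. So a block has at most $3c$ marks. In each complete block, shrink one unmarked segment. Cut the paths just before these stems to obtain part 1. All representatives survive.

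Each vertex of the new $\bar D$ overlaps at most $c+1$ vertices of $D_j^\circ$. A new cell overlaps at most two blocks, and an old cell absorbs parts of at most $c$ blocks. Hence a set $Z$ of fewer than $p$ vertices overlaps fewer than $p'$ of the zigzags.

Take a zigzag that $Z$ does not overlap. Each of its blocks now lies in one cell, or in two cells adjacent along $\mathcal L$. These cells, its other vertices and its representative arcs form a connected live set that avoids $Z$. This proves part 2. ∎

We call one application of Lemma 12 a *round*. A round never merges two cells and never destroys an arc between cells.

### 5.3 Proof of Theorem 4

Take $r$ from Lemma 11 and put $c=2r^2$. We will perform $2+2\binom{2r}{2}$ rounds. Choose $g$ so large that, after these rounds and one halving before each, the guaranteed value in part 2 of Lemma 12 is still at least $r$.

Suppose that $\theta$ is sufficiently large and that $I$ violates the theorem.

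**Step 1: ranges.** Apply the assumption to a set $C$ consisting of half of $I$. Since $\rho(I)\ge\rho(C)\ge\lambda(C)$, we see that $\rho(I)$ is large. Take many disjoint lines of $D_{M_1}$ ending in $I$, and discard those that meet $T'$.

Every remaining line meets some $P_j$. Otherwise, by part 1 of Lemma 7, we could flip it in every $M_i$ and obtain a solution without its last machine. For the line ending in $e$, let $h(e)$ be its last vertex on $\bigcup_jP_j$.

Some $P_j$ can be cut into consecutive *ranges* $R_1,\dots,R_{2r}$, each containing at least $g'=7(g+\kappa)+t+2$ of the vertices $h(e)$.

Any two ranges are $g$-joined in $D_{M_1}-T'$. Otherwise, let $Z$ with $|Z|<g$ separate them. Let $C$ be the union of the live components of $D_{M_1}-(Z\cup T')$ that meet the first range. By Lemma 6, $\lambda(C)\le2(g+\kappa)$. The lines avoiding $Z$ put at least $g'-g$ machines of $I$ on each side of $C$. This contradicts our assumption on $I$.

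For $i=1,\dots,r$, choose one machine $e_i$ with $h(e_i)\in R_{2i-1}$.

**Step 2: rounds.** In every round we preserve all pairs of ranges that have not yet been processed, using $D_j=\bar D$.

In the first round, the hanging family consists of the paths $P_j-a_j$, and the machines $h(e_i)$ are protected. In the second round, it consists of the parts of the lines after $h(e_i)$ and up to $e_i$, and the machines $e_i$ are protected. Now each $e_i$ lies in a cell.

We then process each pair of ranges in two rounds.

First take disjoint zigzags for the pair, and use only their arcs as its subdigraph. Deleting the cells from their forward paths leaves a hanging family. Perform a round on this family.

In the resulting subdigraph, vertices outside the cells are incident only with former backward arcs. So they have indegree and outdegree at most one. Take disjoint zigzags again, within this subdigraph, and again keep only their arcs. Their vertices outside the cells form a hanging family, and each cell is the parent of at most two of its paths. Perform a second round.

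The pair is now $r$-joined in a subdigraph whose arcs all join cells. Later rounds preserve these arcs.

**Step 3: the undirected graph.** Let $\Gamma$ be the underlying undirected graph of the final $\bar D$, restricted to the cells. The paths $P_j$ give a linkage in $\Gamma$, since each cell meets at most one of them and meets it in an interval.

Let $J_i$ be the set of cells meeting $R_{2i-1}$. Each $J_i$ is connected, and no two are separated by fewer than $r$ vertices. They are disjoint, because every intervening range meets at least $r\ge3$ cells. Let $z_i$ be the cell containing $e_i$.

**Claim.** Every equivalent linkage in $\Gamma$ contains $z_i$.

Suppose one does not. In the final bipartite graph, each cell corresponds to a tree formed by its machines, their jobs, their matching edges and the arcs of its out-tree. Every job has degree two in its tree, except for the jobs $u(a_j)$.

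Lift the linkage to disjoint paths $Q_j$ from $u(a_j)$ to $b_j$, each meeting a tree in at most one subpath. Match the remaining jobs as follows.

- In a tree met by $Q_j$, match each job off $Q_j$ to its neighbor farther from $Q_j$.
- In any other tree, choose one machine and match each job to its neighbor farther from that machine. In $z_i$, choose $e_i$.
- Outside the cells, keep $M$.

The rounds preserved the nodes $u(a_j)$ and $b_j$, and all edges required by part 2 of Lemma 7. So the final instance has a solution without $e_i$.

Regard $e_i$ as an additional terminal belonging to none of $T_1,\dots,T_m$. No stem contained a terminal or $e_i$. Applying Theorem 8 to the rounds in reverse order gives a solution of the original instance without $e_i$. This contradicts indispensability and proves the claim.

In particular, $z_i$ lies on the linkage given by the $P_j$. It is therefore not a cell created in the second round, so it is the parent cell containing $h(e_i)$. Thus $z_i\in J_i$, and the claim contradicts Lemma 11. ∎

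## 6 A polynomial algorithm for Common Extension

In this section we prove Theorem 2. Take $\theta$ from Theorem 4 and put $K=\theta+t+2$. Fix any $U$-perfect matching $M_0$. Let $D=D_{M_0}$, with source set $S$, and number its arcs $1,\dots,\alpha$.

### 6.1 The lexicographically smallest solution

Encode a $U$-perfect matching by the set $J$ of arcs corresponding to its edges outside $M_0$. Put
$$\chi_J(w)=\mathbf 1[w\notin S]-\deg^-_J(w)+\deg^+_J(w).$$
An arc set encodes a matching exactly when $\deg^-_J(w)\le1$ and $\chi_J(w)\le1$ for every $w$. The covered machines are those with $\chi_J(w)=1$. Such a set consists of disjoint lines and cycles.

A *labeling* is a tuple $(J_1,\dots,J_m)$ of arc sets. It is *valid at $w$* if every $J_i$ satisfies these inequalities at $w$ and, in addition:

- $\chi_{J_i}(w)$ is independent of $i$ when $w\notin T$;
- $\chi_{J_i}(w)=\mathbf 1[w\in T_i]$ when $w\in T$.

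The instance is solvable exactly when some labeling is valid everywhere.

An arc is *used* if it belongs to some $J_i$. Order labelings lexicographically, first by whether arcs $\alpha,\alpha-1,\dots,1$ are used, and then by the individual memberships in the $J_i$.

Assume that the instance is solvable, and let $J^*$ be the smallest valid labeling. Let $D_{\le\tau}$ consist of arcs $1,\dots,\tau$. Let $D_\tau$ additionally contain all arcs used by $J^*$. Let $I_\tau$ be the set of nonterminal tails of the arcs above $\tau$ that $J^*$ uses.

The subgraph of $G$ corresponding to $D_\tau$ and $M_0$ is solvable, and all machines of $I_\tau$ are indispensable in it. Indeed, a solution that omits one of them uses a proper subset of the arcs above $\tau$, so it is smaller than $J^*$.

**Lemma 13.** *Let $|Z|\le K$. There is $Z'$ with $|Z'|\le\theta$ such that each live component $C'$ of $D_\tau-Z'$ is disjoint from $I_\tau$ or satisfies $|Z'|+|Z\cap C'|\le\theta$.*

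*Proof.* If $I_\tau$ and $Z$ are not $\theta$-joined, take a set witnessing this.

Otherwise take $\theta$ disjoint zigzags from $I_\tau$ to $Z$. Apply Theorem 4 to their starts to obtain $C$, and take $Z'$ from part 2 of Lemma 6. At most $2\lambda(C)$ zigzags meet $Z'$, and each of the others stays on one side of $C$. So each side contains at least $\lambda(C)+t+2$ machines of $Z$. Each live component lies on one side, and hence
$$|Z'|+|Z\cap C'|\le\lambda(C)+K-(\lambda(C)+t+2)=\theta.\qquad∎$$

**Lemma 14.** *For any $Z$, at most $2t|Z|$ arcs used by $J^*$ enter or leave live components of $D_\tau-Z$.*

*Proof.* Consider one of the arc sets of $J^*$. A leaving arc has its head in $Z$. Following the arc set backward from an entering arc, we reach $Z$ before any live vertex. In each case, distinct arcs give distinct vertices of $Z$. ∎

### 6.2 The dynamic program

A *state* is a triple $(\tau,Z,C)$, where $T\subseteq Z$, $|Z|\le K$, and $C$ is a live component of $D_{\le\tau}-Z$. A *boundary* $\beta$ labels at most $2tK$ arcs of $D$ that have exactly one end in $C$. All other such arcs are unused.

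For each state and boundary we store at most one labeling of the arcs of $D_{\le\tau}$ inside $C$.

> **Algorithm 1.** Process the states by increasing $\tau$, and then by increasing $|C|$. For each state and boundary, generate candidates in all of the following ways.
>
> 1. Choose $Z^+\supseteq Z$ with $|Z^+|\le2K$.
> 2. Choose at most $4tK$ live components of $D_{\le\tau}-Z^+$ inside $C$. On each, use the restriction of some previously stored labeling.
> 3. Let $Q$ consist of the vertices of $C\setminus Z^+$ that are not live in $D_{\le\tau}-Z^+$. Label at most $8tK$ further arcs inside $C$ that are not inside $Q$.
> 4. Choose at most $10tK$ vertices of $Q$ to be uncovered, with all others covered. Complete the candidate by the smallest labeling inside $Q$ that is valid on $Q$ and realizes this choice.
>
> Only arcs of $D_{\le\tau}$ are labeled, and unspecified arcs are unused. Store the smallest candidate that, together with $\beta$, is valid at every vertex of $C$.
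>
> Finally, run the same procedure with $\tau=\alpha$, $Z=T$, $C=W$ and empty boundary. Return the result, if there is one.

Step 4 takes polynomial time. Once the values of $\chi$ are prescribed, feasibility splits into $m$ flow problems with vertex capacities. We go through the coordinates in lexicographic order and force each to be zero whenever this remains feasible.

For fixed $t$, the numbers of states, boundaries and choices are polynomial. Any returned labeling is valid.

*Proof of Theorem 2.* It remains to show that a solution is found if one exists.

Let $T\subseteq Z$ and $|Z|\le K$, and let $C$ be a live component of $D_\tau-Z$ disjoint from $I_\tau$. All arcs of $D_\tau$ with tail in $C$ have number at most $\tau$. So $(\tau,Z,C)$ is a state, and we call it *true*. By Lemma 14, $J^*$ induces a boundary $\beta^*$ for it.

We prove by induction that the entry for a true state and $\beta^*$ is the restriction of $J^*$. It suffices to show that this restriction is generated. A smaller valid candidate could be substituted into $J^*$, contradicting its minimality.

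For $\tau=0$, the component $C$ is a single source and there is nothing to label.

Let $\tau\ge1$. Apply Lemma 13 to $\tau-1$ and $Z$. Add to the resulting set the terminals, the tail of arc $\tau$, and one vertex of $C$. We obtain a set $Z'$ with $|Z'|\le K$ and $D_{\tau-1}-Z'=D_\tau-Z'$. Every live component $C'$ of this digraph is disjoint from $I_{\tau-1}$ or satisfies $|Z'|+|Z\cap C'|\le K$.

Choose $Z^+=Z\cup Z'$ in step 1. Inside $C$, the live components of $D_{\le\tau}-Z^+$ and $D_\tau-Z^+$ coincide. Let $C''$ be one of them, and let $C'$ be the live component of $D_\tau-Z'$ containing it.

- **Case 1:** $C'$ is disjoint from $I_{\tau-1}$. Then $(\tau-1,Z',C')$ is an earlier true state. Its entry restricts to $J^*$ on $C''$.
- **Case 2:** Otherwise $Z''=Z'\cup(Z\cap C')$ has at most $K$ vertices. Every line to $C'$ that avoids $Z'$ lies within $C'$. So $C''$ is a live component of $D_\tau-Z''$. Since $|C''|<|C|$, the state $(\tau,Z'',C'')$ is true and was processed earlier.

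If no arc used by $J^*$ enters or leaves $C''$, then $J^*$ uses no arc inside it. Otherwise, removing these labels would preserve validity, because $C''$ contains no terminal. By Lemma 14, at most $4tK$ components are therefore needed in step 2.

Every other used arc inside $C$ that is not inside $Q$ has an end in $Z^+$, or enters or leaves a live component. There are at most $8tK$ such arcs, so step 3 can choose them.

The set $Q$ contains no source. Each of its uncovered vertices is the end of a distinct line of $J_1^*$, which enters $Q$ by an arc from step 3 or from $\beta^*$. So there are at most $10tK$ uncovered vertices in $Q$. With these chosen in step 4, the completion is the restriction of $J^*$, again by minimality. This finishes the induction.

Finally, $I_\alpha$ is empty, so all live components of $D-T$ give true states. The same assembly with $Z^+=T$ generates $J^*$ in the last call. ∎
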